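\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\ii}{\mathrm{i}}

\title{Nearly Tight Quantum Query Bounds for Spectral Gaps\\ with Row-State Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms in the QRAM model commonly reach a dense $N\times N$ matrix through a unitary that prepares its rows as quantum states. Treating this unitary as a black box, we determine the query complexity of approximating the $k$-th spectral gap $\Delta_k$ of a Hermitian matrix $H$, and its midpoint, to error $O(\epsilon\Delta_k)$. For $\|H\|\le 1/2$, $k\le N/2$, and the promise $\Delta_k\ge\Delta$, where $\Delta\le c/\log^4N$, it is
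\[
\widetilde\Theta\Big(\frac N\Delta\Big(\sqrt k+\frac1\epsilon\Big)\Big).
\]
The main contribution is the lower bound. It shows that the $\sqrt N$ spent on block-encoding the matrix and the $\sqrt{kN}$ spent on counting eigenvalues necessarily multiply. A bound of $\widetilde\Omega(N\sqrt k)$ persists when the rows are encoded, one at a time, in arbitrary states on polylogarithmically many qubits. The key step is a lifting theorem, which turns $T$ state-preparation queries to the factors of a random product of unitaries into a polynomial of degree $\widetilde O(T/\sqrt N)$ in the product. These bounds do not cover algorithms with unrestricted access to the digits of the entries. For that model we show that deciding whether a symmetric binary matrix has a nonzero middle gap takes $\Omega(N^2)$ queries.
\end{abstract}

\section{Introduction}

Let $H$ be an $N\times N$ Hermitian matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Write $\Delta_k=\lambda_k-\lambda_{k+1}$ for its $k$-th spectral gap and $\mu_k=(\lambda_k+\lambda_{k+1})/2$ for the midpoint of that gap. We study the following problem of Carrera Vazquez and Sobczyk \cite{CVS}.

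\begin{problem}[Spectral gap and midpoint]\label{prob}
Given $H$, an index $k\in[N-1]$ and $\epsilon\in(0,1)$, output $\widetilde\Delta_k\in(1\pm\epsilon)\Delta_k$ and $\widetilde\mu_k\in\mu_k\pm\epsilon\Delta_k/2$.
\end{problem}

A point in the $k$-th gap is a Fermi level in electronic structure, a cutoff in principal component analysis, and a splitting point for divide-and-conquer eigensolvers. Classically, the problem is solved in $\widetilde O(N^\omega)$ time, with polylogarithmic dependence on $\epsilon$ and $\Delta_k$ \cite{Sob}. Here $\omega<2.372$ is the matrix multiplication exponent \cite{Alman}; a recent preprint gives $\omega\le9/4$ \cite{OAI}.

The algorithm of \cite{CVS} has complexity $\widetilde O(N^2\epsilon^{-2}\Delta_k^{-2})$ in the QRAM model, and so beats the classical bound when the gap is large. It reaches the matrix only through the state-preparation maps of Kerenidis and Prakash \cite{KP}. The same work proves an $\Omega(N^2)$ bound for entry queries to non-symmetric matrices. It asks for a Hermitian version of that bound, and for upper and lower bounds that match.

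Our aim is to find out how far algorithms based on these state-preparation maps can go.

\subsection{Existing algorithms and complexity bounds}

Row states give a block-encoding of $H$ with normalization $\|H\|_F$ \cite{CGJ,GSLW}, which can be of order $\sqrt N\|H\|$. A polynomial filter at resolution $\Delta$ then costs $\widetilde O(\sqrt N/\Delta)$ queries, and counting up to $k$ eigenvalues exactly takes $O(\sqrt{kN})$ filters \cite{BHMT}. Chen, Gily\'en and de Wolf \cite{CGdW} obtain the resulting cost, $(N\sqrt k/\Delta)^{1+o(1)}$, with entry queries and a known gap. Related entry-query algorithms have since been sharpened \cite{BHK}.

Each factor is known to be necessary in some setting. Counting requires $\Omega(\sqrt{kN})$ queries \cite{NW}. Finding an extremal eigenphase of a black-box unitary to precision $\Delta$ requires $\Omega(\sqrt N/\Delta)$ queries \cite{MdW}. Closest to our model, Rosenthal \cite{Ros} showed that implementing a random unitary from an oracle that prepares its columns requires $\Omega(\sqrt N)$ queries. None of this implies that the costs multiply, since an algorithm for Problem~\ref{prob} need not apply the matrix to anything.

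The usual techniques do not give the product. Entry-query lower bounds such as the $\Omega(N)$ bound of \cite{CGdW} for the top eigenvalue hide a nonzero entry in a sparse row, and a single row state exposes it. Lower bounds for matrix-vector queries \cite{Childs,Aug} cannot exceed $N$. At inverse polylogarithmic gaps, sample-to-query lifting \cite{WZ} stops at $\widetilde O(N)$, because $\widetilde O(N^2)$ copies of the row states reveal the matrix to the required accuracy. The direct polynomial method \cite{BBCMW} stops there too, as explained in Section~\ref{sec:poly}.

\subsection{Contributions and methodology}

Our main result determines the complexity in all four parameters, up to logarithmic factors. The access models are defined in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all large $N$. Let $1\le k\le N/2$, $\epsilon\in(0,1)$ and $0<\Delta\le c/\log^4N$. Let $\mathcal Q$ be the least number of black-box row-state queries that suffices to solve Problem~\ref{prob}, with probability $2/3$, on every Hermitian $H$ with $\|H\|\le1/2$ and $\Delta_k\ge\Delta$. Then
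\[
\frac{c}{\log^9N}\cdot\frac N\Delta\Big(\sqrt k+\frac1\epsilon\Big)\ \le\ \mathcal Q\ \le\ \frac N\Delta\Big(\sqrt k+\frac1\epsilon\Big)\polylog\frac{N}{\epsilon\Delta}.
\]
\end{theorem}

For $k>N/2$, replace $H$ by $-H$ and $k$ by $N-k$. The upper bound combines known tools; the new part is the lower bound.

For $k$ in the bulk and constant $\epsilon$, the worst-case cost is $N^{3/2}/\Delta$. Up to logarithms, row-state algorithms therefore need fewer than $N^\omega$ queries exactly when $\Delta>N^{3/2-\omega}$. At the mean level spacing $\Delta=1/N$ they need $\widetilde\Omega(N^{5/2})$ queries in the worst case, which is more than the classical running time.

One might hope to do better by storing other states. For large gaps, no encoding computed row by row helps.

\begin{theorem}\label{thm:any}
There is a constant $c>0$ such that the following holds for all large $N$. Let $1\le k\le N/2$, and fix any encoding of rows into states on $1\le b\le\sqrt N$ qubits. Suppose that an algorithm makes $T$ black-box preparations of encoded rows and $Q$ row lookups. Suppose also that, with probability $2/3$, it outputs a point of $(\lambda_{k+1},\lambda_k)$ for every Hermitian $H$ with $\|H\|\le1/2$ and $\Delta_k\ge c/\log^4N$. Then
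\[
T\sqrt{b/N}+Q\ \ge\ c\,\sqrt{kN}/\log^4N .
\]
\end{theorem}

The factor $1/\Delta$ cannot be retained for all encodings. For entries with polylogarithmically many bits, $\widetilde O(N^2)$ copies of the states $N^{-1/2}\sum_j\ket j\ket{H_{ij}}$ reveal the whole matrix.

Both theorems use the same hard inputs. We hide a diagonal unitary $M$ of size $n=N/\polylog N$ as the product of $O(\log^2n)$ random unitaries, following Kilian's randomization \cite{Kil}. The matrix $H$ describes a walk around a cycle that applies these factors in turn. Its top multiplicity counts the marked diagonal entries of $M$. The analysis has two parts.

\subsubsection*{From queries to short messages}
Given $R$ copies of a state, one preparation of it can be simulated with error $O(R^{-1/2})$, as in sample-based Hamiltonian simulation \cite{LMR,KLLOY}. We can afford $R\approx n$ copies of each row, so the simulation breaks down after about $\sqrt n$ queries. We need about $n^{3/2}$.

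To get there, we correct the error exactly after each query. The correction has norm $O(R^{-1/2})$ and depends on a single row. Expanding in the corrections, as is done for fractional queries \cite{CGMSY}, leaves terms that involve only $O(T/\sqrt R)$ rows. Each term sees each factor through a message of fewer than $n^2$ qubits.

\subsubsection*{From short messages to polynomials}
We show that such messages carry almost no information about high-degree functions of the product. The error is exponentially small, which pays for the large number of terms.

This part follows the work on mixing of products in quasirandom groups \cite{GV,EKLM,AGL}. We need it for quantum messages of length proportional to $n^2$, and for degrees up to nearly $n$. We obtain it from the quantum $\chi^2$-divergence \cite{Temme} and a character bound for $\SU(n)$. Character bounds of a similar kind appear in \cite{AvGL}; we give a short proof of the one we use.

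\subsubsection*{Entry queries}
Theorem~\ref{thm:entry} gives the Hermitian $\Omega(N^2)$ bound requested in \cite{CVS}. We do not determine how the entry-query complexity depends on the gap.

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $H_i$ for the $i$-th row of $H$. Logarithms are binary, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $N/(\epsilon\Delta)$. Integrals over $\SU(n)$ use the Haar probability measure. An irreducible representation $\pi$ has dimension $d_\pi$ and character $\chi_\pi$. A polynomial in a matrix $M$ means a polynomial in the entries of $M$ and their conjugates.

\subsection{Model of computation}\label{sec:model}

\begin{definition}[Row-state access]\label{def:row}
The algorithm is told the row norms $\|H_i\|$. It can query a unitary $P$ such that, for every nonzero row,
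\[
P\ket i\ket0=\ket i\otimes\frac1{\|H_i\|}\sum_jH_{ij}\ket j .
\]
A query applies $P$ or $P^\dagger$, possibly controlled. The algorithm must succeed for every unitary $P$ with this property.
\end{definition}

The second map of \cite{KP}, which prepares the vector of row norms, needs no queries here. All operations other than queries are free in our lower bounds, and there is no limit on the number of qubits.

\begin{definition}[Encoded rows and lookups]
An encoding assigns a unit vector $\psi_i(h)\in\C^{2^b}$ to each index $i$ and each possible row $h$. A preparation is a query, as above, to an arbitrary unitary that maps $\ket i\ket\star$ to $\ket i\ket{\psi_i(H_i)}$. Here $\ket\star$ is a blank state orthogonal to $\C^{2^b}$. A row lookup applies $\sum_i\ket i\bra i\otimes Y_i(H_i)$, for unitaries $Y_i(h)$ chosen by the algorithm. The row norms are again given.
\end{definition}

For example, one lookup can write out an entire row to any precision, in superposition over $i$.

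\subsection{Outline}
Section~\ref{sec:tools} develops the tools. Section~\ref{sec:lower} proves the lifting theorem and the lower bounds. Section~\ref{sec:upper} gives the matching algorithm, Section~\ref{sec:entry} treats entry queries, and Section~\ref{sec:concl} concludes. Imported results are stated in Appendix~\ref{app}.

\section{Main tools}\label{sec:tools}

\subsection{Simulating a query with copies}

For $u\in\C^D$, define an anti-Hermitian operator on $\C\ket\star\oplus\C^D$ by
\[
G(u)=\ket u\bra\star-\ket\star\bra u .
\]
The unitary $e^{G(u)}$ rotates $\ket\star$ towards $u$ by the angle $\|u\|$.

\begin{lemma}\label{lem:copies}
Fix $\theta>0$ and integers $D,R\ge1$. There are unitaries $V_\pm$ on $\C^{D+1}\otimes(\C^{D+2})^{\otimes R}$ with the following property. For every $u$ with $\|u\|\le\theta$, there is a unit vector $\phi(u)\in(\C^{D+2})^{\otimes R}$ such that
\[
\big\|\big(V_\pm-e^{\pm G(u)}\otimes I\big)\big(I\otimes\ket{\phi(u)}\bra{\phi(u)}\big)\big\|\le 2\theta/\sqrt R .
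\]
\end{lemma}

\begin{proof}
Let $\ket\bot$ be one more basis vector, and take $\phi(u)=\varphi^{\otimes R}$, where
\[
\varphi=\tfrac1{\sqrt2}\Big(\ket\star+u/\theta+\sqrt{1-\|u\|^2/\theta^2}\,\ket\bot\Big).
\]
The operator
\[
X=\sum_{j=1}^D\big(\ket j\bra\star\otimes\ket\star\bra j-\ket\star\bra j\otimes\ket j\bra\star\big)
\]
is anti-Hermitian and has norm one. It satisfies $(I\otimes\bra\varphi)X(I\otimes\ket\varphi)=G(u)/(2\theta)$.

Let $X_r$ act on the first register and the $r$-th copy. Put $\widetilde G=(2\theta/R)\sum_rX_r$ and $V_\pm=e^{\pm\widetilde G}$. For any vector $x$,
\[
\big(\widetilde G-G(u)\otimes I\big)(x\otimes\varphi^{\otimes R})=\frac{2\theta}R\sum_{r=1}^R(I-\ket\varphi\bra\varphi)_r\,X_r\,(x\otimes\varphi^{\otimes R}).
\]
The summands are orthogonal, so the norm is at most $2\theta\|x\|/\sqrt R$. Now write $G=G(u)\otimes I$ and use
\[
e^{\pm\widetilde G}-e^{\pm G}=\pm\int_0^1e^{\pm(1-s)\widetilde G}(\widetilde G-G)e^{\pm sG}\,ds .
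\]
Since $e^{\pm sG}$ does not act on the copies, the claim follows.
\end{proof}

\subsection{A character bound}

Let $\pi$ be the irreducible representation of $\SU(n)$ with highest weight $\sum_{j=1}^{n-1}m_j\varpi_j$, where $\varpi_j$ is the highest weight of $\bigwedge^j\C^n$. Put $r_j=\min\{j,n-j\}$. For each power of two $J\le n/2$, let $K_J$ be the sum of the $m_j$ with $J\le r_j<2J$. There are at most $\log n$ such classes. We measure the size of $\pi$ by
\[
s(\pi)=\max_J\ J\min\{K_J,n\}\ \le\ n^2 .
\]

\begin{lemma}\label{lem:char}
There is a constant $c_1>0$ such that, for large $n$, every $B\in\SU(n)$ with $|\tr B|\le n/4$ satisfies $|\chi_\pi(B)|\le2e^{-c_1s(\pi)}d_\pi$ for all $\pi$.
\end{lemma}

\begin{proof}
Assume that $\pi$ is nontrivial. Let $C=UBU^{-1}$ for Haar-random $U$, and let $\det_j$ denote the leading principal minor of order $j$. A unit highest weight vector $v$ satisfies $\langle v,\pi(C)v\rangle=\prod_j(\det_jC)^{m_j}$. By Schur's lemma, the expectation of this quantity is $\chi_\pi(B)/d_\pi$.

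Let $J$ attain the maximum in $s(\pi)$, and write $K=K_J$. All the minors have modulus at most one. We drop those outside the class of $J$ and apply the weighted AM--GM inequality:
\begin{equation}\label{eq:amgm}
\frac{|\chi_\pi(B)|}{d_\pi}\le\sum_{j:\,J\le r_j<2J}\frac{m_j}{K}\ \E\,|{\det}_jC|^{K}.
\end{equation}
Complementary principal minors of a unitary matrix have equal moduli. Hence $|\det_jC|$ has the same law as $|\det_rC|$, where $r=r_j\le n/2$.

Let $F$ be the Frobenius norm of the leading $r\times r$ block of $C$. Then $|\det_rC|\le(F/\sqrt r)^r$. Moreover,
\[
\E|C_{11}|^2=\frac{|\tr B|^2+n}{n(n+1)}\le\frac1{16}+\frac1n,\qquad \E|C_{12}|^2\le\frac1{n-1}.
\]
Thus $\E F^2\le0.6r$ for large $n$, and $\E F\le0.78\sqrt r$. The function $F$ is $2$-Lipschitz in $U$, so Proposition~\ref{prop:conc} gives $\Pr[F>0.9\sqrt r]\le e^{-c'nr}$ for a constant $c'>0$. It follows that
\[
\E|{\det}_jC|^K\le0.9^{rK}+e^{-c'nr}\le2e^{-c_1J\min\{K,n\}} .
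\]
Substituting in \eqref{eq:amgm} completes the proof.
\end{proof}

\begin{lemma}\label{lem:size}
Consider the representations $\pi$ with $\sum_jm_j\le n^6$ and $s(\pi)=s\ge1$.
\begin{enumerate}
\item There are at most $n^{28s}$ of them.
\item Each has dimension at most $n^{28s\log n}$.
\item If $s<n$, the entries of $\pi(M)$ are polynomials in $M$ of degree at most $2s\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m_j\ne0$, then $r_j<2s$. So at most $4s$ of the $m_j$ can be nonzero, and each takes at most $n^7$ values. This proves the first claim.

For the second, $d_\pi\le\prod_Jd_J$, where $d_J$ is the dimension obtained by keeping only the $m_j$ in the class of $J$. We have $d_J\le\prod_j\binom nj^{m_j}\le n^{2JK_J}$, where the product runs over that class. Weyl's formula also gives
\[
d_J=\prod_{a<a'}\Big(1+\frac{m_a+\dots+m_{a'-1}}{a'-a}\Big),
\]
with the other $m_j$ set to zero. A factor differs from one only if $a<2J$ or $a'>n-2J+1$. There are at most $4Jn$ such factors, and each is at most $n^7$. Hence $d_J\le n^{28J\min\{K_J,n\}}\le n^{28s}$.

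For the third, $\pi$ is contained in $\bigotimes_j(\bigwedge^j\C^n)^{\otimes m_j}$. On $\SU(n)$, the representation $\bigwedge^j\C^n$ is the complex conjugate of $\bigwedge^{n-j}\C^n$. The degree is therefore at most $\sum_jm_jr_j\le\sum_J2JK_J$. If $s<n$, then $JK_J\le s$ for every $J$.
\end{proof}

\subsection{Short messages about a long product}

We now define the random factorization. Let $\zeta$ be the probability density on $\SU(n)$ proportional to
\[
\Big(\frac{n+\operatorname{Re}\tr Z}{2n}\Big)^{n^6}=\Big(1-\frac{\|Z-I\|_F^2}{4n}\Big)^{n^6}.
\]
For $M\in\SU(n)$, let $\nu_M$ be the distribution of $A=(A_1,\dots,A_\ell)\in\SU(n)^\ell$ with density $\zeta(M^{-1}A_\ell\cdots A_1)$. Under $\nu_M$ we have $A_\ell\cdots A_1=MZ$, where $Z$ has density $\zeta$.

The perturbation $Z$ only serves to make a character expansion finite, and it is small:
\begin{equation}\label{eq:Z}
\Pr\big[\|Z-I\|_F>1/n\big]\le e^{-n}\qquad\text{for large }n .
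\end{equation}
Indeed, the unnormalized density is at most $e^{-n^3/4}$ on this event. It is at least $1/2$ on the Frobenius ball of radius $n^{-3}$ around $I$. By a covering argument, that ball has Haar measure at least $(3n^{7/2})^{-2n^2}$.

\begin{lemma}\label{lem:messages}
There are constants $c_0,C_0>0$ such that the following holds for large $n$. Let $\ell\ge C_0\log^2n$ be even, and let $\log n\le t\le n$. For $v\in[\ell]$, let $\sigma_v$ be a measurable map, with finite range, from $\SU(n)$ to density matrices of dimension at most $e^{c_0n^2}$. Let $O$ be an operator with $\|O\|\le1$. Then
\[
h(M)=\E_{A\sim\nu_M}\tr\Big(O\bigotimes_v\sigma_v(A_v)\Big)
\]
is within $e^{-t\log^2n}$, uniformly on $\SU(n)$, of a polynomial in $M$ of degree at most $2t\log n$.
\end{lemma}

\begin{proof}
\emph{Expansion in characters.} Write $\zeta=\sum_\pi\zeta_\pi\chi_\pi$. Since $\zeta$ is a probability density, $|\zeta_\pi|\le d_\pi$. Since it is a polynomial of degree $n^6$, only representations with $\sum_jm_j\le n^6$ occur. Thus $h=\sum_\pi\zeta_\pi h_\pi$, where
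\[
h_\pi(M)=\tr\Big(O\int f(A)\bigotimes_v\sigma_v(A_v)\,dA\Big),\qquad f(A)=\chi_\pi(M^{-1}A_\ell\cdots A_1).
\]
By Lemma~\ref{lem:size}, the terms with $s(\pi)<t$ form a polynomial of degree at most $2t\log n$. We bound the others.

\emph{A Markov kernel for each message.} Let $\rho_v=\int\sigma_v$, and work on the support of $\rho_v$. It contains the support of $\sigma_v(U)$ for almost every $U$. Put
\[
\tau_v(U)=\rho_v^{-1/4}\sigma_v(U)\rho_v^{-1/4},\qquad k_v(U,U')=\tr\big(\tau_v(U)\tau_v(U')\big).
\]
The kernel $k_v$ is symmetric, pointwise nonnegative and positive semidefinite. It also satisfies $\int k_v(U,U')\,dU'=1$. So it is the density of a pair $(U,U')$ with Haar marginals, and its integral operator satisfies $0\preceq\mathcal K_v\preceq I$.

Because $\sigma_v(U)\preceq I$,
\[
\int k_v(U,U)\,dU\le\int\tr\big(\rho_v^{-1/2}\sigma_v(U)\rho_v^{-1/2}\big)\,dU\le e^{c_0n^2}.
\]
Together with $k_v(U,U')^2\le k_v(U,U)k_v(U',U')$, this gives
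\begin{equation}\label{eq:L2}
\|k_v\|_{L^2}\le e^{c_0n^2}.
\end{equation}

\emph{Factorization along the product.} Let $\rho=\bigotimes_v\rho_v$. H\"older's inequality gives $\|\rho^{1/4}Y\rho^{1/4}\|_1\le\|Y\|_F$ for every $Y$. Taking $Y=\int f\bigotimes_v\tau_v$, we get
\[
|h_\pi(M)|^2\le\Big\langle f,\bigotimes_v\mathcal K_v\,f\Big\rangle .
\]
Replacing $\mathcal K_v$ by $I$ for every odd $v$ can only increase the right side. It then equals $\E\,f(A)\overline{f(A')}$ for the following distribution. For odd $v$, the matrix $A_v=A_v'$ is Haar-random. For even $v$, the pair $(A_v,A'_v)$ has density $k_v$. Different $v$ are independent.

Averaging over $A_1$ with Schur's orthogonality relations turns this expectation into
\[
\frac1{d_\pi}\,\E\,\chi_\pi\big(A_2'^{-1}A_3^{-1}\cdots A_{\ell-1}^{-1}\,(A_\ell'^{-1}A_\ell)\,A_{\ell-1}\cdots A_3A_2\big).
\]
Averaging over $A_{\ell-1}$ replaces $\pi(A_\ell'^{-1}A_\ell)$ by the scalar $\chi_\pi(A_\ell'^{-1}A_\ell)/d_\pi$. Repeating with $A_{\ell-3},\dots,A_3$ yields
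\begin{equation}\label{eq:prod}
|h_\pi(M)|^2\le\prod_{v\text{ even}}|\beta_v|,\qquad \beta_v=\frac{\E\,\chi_\pi(A_v'^{-1}A_v)}{d_\pi}.
\end{equation}

\emph{Each factor is small.} The real and imaginary parts of $\tr B$ are $\sqrt n$-Lipschitz and have Haar mean zero. By Proposition~\ref{prop:conc}, the set $\{B:|\tr B|>n/4\}$ has Haar measure at most $4e^{-n^2/1000}$ for large $n$.

Set $c_0=1/4000$. By \eqref{eq:L2} and Cauchy--Schwarz, $A_v'^{-1}A_v$ lies in this set with probability at most $2e^{-c_0n^2}$. Outside the set, Lemma~\ref{lem:char} applies. For $s=s(\pi)\in[\log n,n^2]$ and large $n$, we obtain
\[
|\beta_v|\le2e^{-c_1s}+2e^{-c_0n^2}\le e^{-c_2s}
\]
with a constant $c_2>0$. Finally, \eqref{eq:prod} and Lemma~\ref{lem:size} give
\[
\sum_{\pi:\,s(\pi)\ge t}|\zeta_\pi h_\pi(M)|\le\sum_{s\ge t}n^{56s\log n}\,e^{-c_2s\ell/4}\le e^{-t\log^2n},
\]
provided that $C_0$ is large enough.
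\end{proof}

\section{Main lower bounds}\label{sec:lower}

\subsection{The lifting theorem}

We state the theorem for a general family of oracles. Let $\ell$ be even, with $C_0\log^2n\le\ell\le n/4$. Let $\mathcal I$ be a set of labels, partitioned into $\ell$ groups of at most $2n$ labels each. A label $i$ in group $v$ carries a datum $y_i$. This datum is a measurable function of $A_v$ that takes at most $n^{7n}$ values. There are two kinds of queries.
\begin{itemize}
\item A \emph{rotation} applies $e^{\pm G(u_i)}$, controlled on the label $i$. Here $u_i\in\C^D$ is a function of $y_i$ with $\|u_i\|\le\theta$, and $2\le D\le2^{n^{2/3}}$.
\item A \emph{lookup} applies an arbitrary unitary determined by $y_i$, controlled on the label $i$.
\end{itemize}
On labels outside $\mathcal I$, both act in a way that does not depend on $A$. This includes controlled queries.

\begin{theorem}[Lifting]\label{thm:lift}
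There is a constant $c_3>0$ such that the following holds for large $n$. Consider an algorithm that makes $T$ rotations and $Q$ lookups, and let $p(M)$ be its acceptance probability averaged over $A\sim\nu_M$. Put
\[
\Lambda=T\theta\sqrt{\frac{\log D}{n}}+Q+\log n .
\]
If $\Lambda\le c_3n/\log n$, then $p$ is within $10^{-3}$, uniformly on $\SU(n)$, of a real-valued polynomial in $M$ of degree $O(\Lambda\log n)$.
\end{theorem}

\begin{proof}
Defer all measurements to the end. Set
\[
R=\Big\lfloor\frac{c_0n}{4\ln(D+2)}\Big\rfloor,\qquad\eta=\frac{2\theta}{\sqrt R},\qquad x=T\eta .
\]
For every $i\in\mathcal I$, attach a register in the state $\phi(u_i)$ of Lemma~\ref{lem:copies}. Let $\Phi$ be the joint state of these registers, and let $\Pi_i$ project register $i$ onto $\phi(u_i)$.

\emph{Exact correction.} Let $V$ be the unitary that applies $V_\pm$ to the query register and register $i$ when the label is $i\in\mathcal I$. On other labels it acts as the true query. Then $V$ does not depend on $A$. Define
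\[
E=\sum_{i\in\mathcal I}E_i,\qquad E_i=\ket i\bra i\otimes\big(e^{\pm G(u_i)}-V_\pm\big)\Pi_i .
\]
The operator $E_i$ depends on $A$ only through $y_i$. The sum is block diagonal in $i$, so $\|E\|\le\eta$.

If the attached registers are in the state $\Phi$, then $V+E$ performs the true rotation and leaves them in that state. Replacing every rotation by $V+E$ therefore does not change the acceptance probability.

\emph{Truncation.} Expand the product of the $T$ factors $V+E$. The terms with exactly $m$ factors $E$ have total norm at most $\binom Tm\eta^m\le(ex/m)^m$. Discard those with $m>m_0:=\lceil10x\rceil+10$. The final state changes by at most $\sum_{m>10}(e/10)^m<10^{-5}$, and the acceptance probability by less than $10^{-4}$.

Put $t=m_0+Q+\lceil\log n\rceil$, so that $t=O(\Lambda)$. In the remaining terms, expand each $E$ and each lookup as a sum over labels. Counting all labels outside $\mathcal I$ as one, each sum has at most $n^2$ terms. The truncated evolution becomes a sum of operators, each depending on at most $t$ of the data $y_i$. The sum of their norms, maximized over the data, is at most
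\[
\sum_{m\le m_0}\binom Tm\eta^m\,n^{2(m+Q)}\le e^xn^{2t}\le n^{3t}.
\]
Taking the squared norm of the accepting part, we find that the acceptance probability on input $A$ is within $10^{-4}$ of
\begin{equation}\label{eq:terms}
\sum_\alpha w_\alpha\,\bra\Phi O_\alpha\ket\Phi,\qquad\text{where }\|O_\alpha\|\le1,\quad w_\alpha\ge0,\quad\sum_\alpha w_\alpha\le n^{6t}.
\end{equation}
The weights do not depend on $A$. Each $O_\alpha$ depends on $A$ only through the data of a fixed set $I_\alpha$ of at most $2t$ labels.

\emph{Each term uses short messages.} Fix $\alpha$. Let $\sigma_v(A_v)$ consist of the states $\phi(u_i)$ for all labels $i$ in group $v$, together with a classical register holding $y_i$ for those that belong to $I_\alpha$. The natural logarithm of its dimension is at most
\[
2nR\ln(D+2)+14tn\ln n\le c_0n^2,
\]
if $c_3$ is small enough. Controlling $O_\alpha$ on the classical registers gives an operator $O$ that does not depend on $A$. It satisfies $\|O\|\le1$ and
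\[
\bra\Phi O_\alpha\ket\Phi=\tr\Big(O\bigotimes_v\sigma_v(A_v)\Big).
\]
Apply Lemma~\ref{lem:messages} to every term of \eqref{eq:terms}, and take the real part of the resulting polynomial. Its degree is at most $2t\log n$. The total error is at most $10^{-4}+n^{6t}e^{-t\log^2n}\le10^{-3}$.
\end{proof}

\subsection{The hard matrices}

Given a large $N$, set
\[
\ell=2\lceil C_0\log^2N\rceil,\qquad n=2\Big\lfloor\frac N{16\ell}\Big\rfloor,\qquad g=\frac1{4\ell^2}.
\]
Then $2\ell n\le N/4$, $n=\Theta(N/\log^2N)$ and $g=\Theta(1/\log^4N)$. For $z\in\{0,1\}^{n/2}$, with Hamming weight $|z|$, let
\[
M_z=\bigoplus_{a=1}^{n/2}\diag\big(\ii^{z_a},\ii^{-z_a}\big)\in\SU(n).
\]
The entries of $M_z$ are affine functions of the bits of $z$.

Given $A\in\SU(n)^\ell$, form the sequence
\[
(W_0,\dots,W_{2\ell-1})=(A_1,\,I,\,A_2,\,I,\,\dots,\,A_\ell,\,-\ii I),
\]
and define
\[
W=\sum_{j\in\mathbb Z_{2\ell}}\ket{j+1}\bra j\otimes W_j,\qquad S=\frac{W+W^\dagger}2 .
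\]
Let $\widetilde S$ be obtained in the same way after rounding the entries of each $A_v$ to the nearest point of $n^{-3}(\mathbb Z+\ii\mathbb Z)$. It is Hermitian with zero diagonal. Moreover, $\|\widetilde S-S\|\le n^{-2}$ and $\|\widetilde S_i\|^2=\frac12+O(n^{-2})$.

For $0<\gamma\le1/10$, define the \emph{core}
\[
H^\circ=L+\gamma\widetilde S,\qquad L\text{ diagonal},\qquad L_{ii}=\sqrt{\tfrac1{16}+\gamma^2\big(\tfrac12-\|\widetilde S_i\|^2\big)} .
\]
Also define the \emph{marker} $\xi=\frac14+\gamma(1-g/2)$.

\begin{lemma}\label{lem:core}
For large $N$, the core has the following properties.
\begin{enumerate}
\item We have $\|H^\circ\|\le1/2$, and every row has squared norm $\frac1{16}+\frac{\gamma^2}2$.
\item Each row is a function of a single $A_v$ and takes at most $n^{7n}$ values. Each $A_v$ determines $2n$ rows.
\item The normalized $i$-th row is $\cos\vartheta_i\ket i+\sin\vartheta_i\ket{e_i}$, where $e_i\perp\ket i$ is a unit vector and $0\le\vartheta_i\le4\gamma$.
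\item If $A\sim\nu_{M_z}$, then with probability at least $1-e^{-n}$, exactly $|z|$ eigenvalues lie in the interval $\xi+\gamma g\cdot[0.49,0.51]$, and all others are at most $\xi-0.49\gamma g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L=\frac14I+O(\gamma^2n^{-2})$, which gives the norm bound. The row norms are immediate from the definition of $L$. The third claim follows from $\tan\vartheta_i=\gamma\|\widetilde S_i\|/L_{ii}$.

A row of $S$ in block $j$ consists of half a row of $W_{j-1}$ and half a row of $W_j^\dagger$. Exactly one of these two matrices is random. A rounded entry takes at most $n^7$ values, and $L_{ii}$ is a function of $\widetilde S_i$. This proves the second claim.

For the last claim, conjugate $W$ by a block-diagonal unitary so that all its blocks become $I$, except one. That block equals $-\ii A_\ell\cdots A_1=-\ii M_zZ$.

Suppose first that $Z=I$. The eigenvalues of $W$ are then the $2\ell$-th roots of the eigenvalues of $-\ii M_z$. The latter matrix has eigenvalue $1$ with multiplicity $|z|$, and its other eigenvalues are $-1$ or $-\ii$. Hence $S$ has eigenvalue $1$ with multiplicity $|z|$. Its other eigenvalues are at most $\cos(\pi/(4\ell))\le1-g$.

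By \eqref{eq:Z} and Weyl's inequality, with probability $1-e^{-n}$ the actual $Z$ moves the eigenvalues of $S$ by at most $1/n$. Including the rounding and the matrix $L$, the eigenvalues of $H^\circ$ are within $O(\gamma/n)\le\gamma g/100$ of their ideal values.
\end{proof}

The full input is $H=H^\circ\oplus(\xi)\oplus H'$, where $H'$ is a fixed diagonal matrix. It has at most $k$ entries above $\xi$, specified below. Its remaining entries equal $-1/2$. The row norms of $H$ do not depend on $A$, and neither do the rows outside the core.

\begin{lemma}\label{lem:decide}
Let $1\le w\le n/4$. Suppose that an algorithm distinguishes $|z|=w-1$ from $|z|=w$ with probability at least $0.66$, when $H$ is built from $A\sim\nu_{M_z}$.
\begin{enumerate}
\item If it makes $T$ row-state queries, then $T=\Omega\big(n\sqrt w/(\gamma\log^{3/2}N)\big)$.
\item If it makes $T$ preparations of rows encoded on $b\le\sqrt N$ qubits and $Q$ row lookups, then $T\sqrt{b/n}+Q=\Omega(\sqrt{wn}/\log N)$.
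\end{enumerate}
\end{lemma}

\begin{proof}
Take the rows of the core as the data $y_i$. The algorithm must work for every oracle of the required form, so we may choose the oracle.

In the first case, identify $\ket\star$ with $\ket0$, and let $X_i$ be the transposition of $\ket0$ and $\ket i$. On label $i$ of the core, let $P$ act as $X_ie^{G(u_i)}$, where $u_i=\vartheta_iX_ie_i$. By Lemma~\ref{lem:core}, this maps $\ket0$ to the normalized row. A row-state query is thus one rotation with $\theta=4\gamma$ and $D=N-1$, together with a fixed unitary.

In the second case, use $e^{G(u_i)}$ with $u_i=\frac\pi2\psi_i(H_i)$. This is a rotation with $\theta=\pi/2$ and $D=2^b$.

If $\Lambda\le c_3n/\log n$, then Theorem~\ref{thm:lift} gives a real polynomial in $z$ of degree $O(\Lambda\log n)$. It is within $10^{-3}$ of $p(M_z)\in[0,1]$ for \emph{every} $z\in\{0,1\}^{n/2}$, and it separates the weights $w-1$ and $w$. By Proposition~\ref{prop:NW},
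\[
\Lambda=\Omega\big(\sqrt{wn}/\log n\big).
\]
If $\Lambda>c_3n/\log n$, the same bound holds because $w\le n$. The additive $\log n$ in $\Lambda$ is negligible compared with this bound, and both claims follow.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose $c$ small enough that $\Delta\le g/30$. We condition throughout on the event in the last part of Lemma~\ref{lem:core}, which costs only $e^{-n}$ in success probability.

\emph{The term $N\sqrt k/\Delta$.} Put $\gamma=3\Delta/g$ and $w=\min\{k,\lfloor n/4\rfloor\}$. Let $H'$ have $k-w$ entries equal to $1/2$.

If $|z|=w$, then $\lambda_{k+1}=\xi$ and $\lambda_k\ge\xi+0.49\gamma g$. If $|z|=w-1$, then $\lambda_k=\xi$ and $\lambda_{k+1}\le\xi-0.49\gamma g$. In both cases $\Delta_k\ge\Delta$.

A correct $\widetilde\mu_k$ lies strictly inside the gap, so comparing it with $\xi$ distinguishes the cases. We have $w=\Omega(k/\log^2N)$ and $\gamma=O(\Delta\log^4N)$. Lemma~\ref{lem:decide} therefore gives
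\[
\mathcal Q=\Omega\big(N\sqrt k/(\Delta\log^9N)\big).
\]

\emph{The term $N/(\epsilon\Delta)$.} We may assume $\epsilon\le1/6$, since otherwise the first term dominates up to a constant. Put $\gamma=10\epsilon\Delta/g$ and $w=1$. Let $H'$ have $k$ entries equal to $\xi+2\Delta$.

If $|z|=0$, then $\lambda_{k+1}=\xi$. If $|z|=1$, then $\lambda_{k+1}\in\xi+\epsilon\Delta\cdot[4.9,5.1]$. In both cases $\lambda_k=\xi+2\Delta$ and $\Delta\le\Delta_k\le2\Delta$.

The two midpoints differ by more than $2\epsilon\Delta$, while a correct $\widetilde\mu_k$ has error at most $\epsilon\Delta$. So $\widetilde\mu_k$ distinguishes the cases, and Lemma~\ref{lem:decide} gives
\[
\mathcal Q=\Omega\big(N/(\epsilon\Delta\log^9N)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Use the first family above with $\gamma=1/10$. Its gaps are at least $g/30$. Apply the second part of Lemma~\ref{lem:decide}, with $n=\Theta(N/\log^2N)$ and $w=\Omega(k/\log^2N)$.
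\end{proof}

\subsection{Why a degree bound in the entries is not enough}\label{sec:poly}

The polynomial in Theorem~\ref{thm:lift} is in the hidden product. A polynomial in the entries of $H$ would not have sufficed.

To see this, consider Hermitian matrices with a fixed Frobenius norm $F\le\sqrt N/2$. The $2N$ numbers $\frac14(\lambda_j/F\pm N^{-1/2})^2$ form a probability distribution. When $\|H\|\le1/2$, Bernstein's inequality shows that $m=O(N\Delta^{-2}\log N)$ samples from it determine every eigenvalue to within $\Delta/10$, with high probability.

Now take any test on the sorted estimates. Its acceptance probability is a symmetric polynomial of degree $2m$ in the eigenvalues, and hence a polynomial of degree $2m$ in $H$. It takes values in $[0,1]$ on all Hermitian matrices of Frobenius norm $F$. For $\Delta=1/\polylog N$ and $k=N/2$, our hard cases are thus separated by a bounded polynomial of degree $\widetilde O(N)$, although they require $\widetilde\Omega(N^{3/2})$ queries.

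\section{A matching algorithm in QRAM}\label{sec:upper}

The upper bound in Theorem~\ref{thm:main} follows from the next statement. The algorithm uses counting queries as in \cite{CVS}, with the smoothed counts of \cite{CGdW}. We include it to establish tightness.

\begin{theorem}
Let $H$ be Hermitian with $\|H\|\le1/2$ and $\Delta_k>0$. Without prior knowledge of $\Delta_k$, Problem~\ref{prob} can be solved with probability $2/3$ using
\[
\frac N{\Delta_k}\Big(\sqrt k+\frac1\epsilon\Big)\polylog\frac N{\epsilon\Delta_k}
\]
row-state queries.
\end{theorem}

\begin{proof}
Let $\mathcal E\subseteq[-1,1]$ be an interval, and let $\mathcal E^w$ be its $w$-neighborhood. Take the filter $f$ of Proposition~\ref{prop:filter}. Applying its block-encoding to half of a maximally entangled state succeeds with probability $\tau/N$, where $\tau=\tr f(H)^2$.

If $\mathcal E$ contains at least $j$ eigenvalues, then $\tau\ge j-\frac1{16}$. If $\mathcal E^w$ contains fewer than $j$, then $\tau\le j-\frac{15}{16}$. Amplitude estimation distinguishes these cases with $O(\sqrt{jN})$ filters. This gives a counting test that costs $\widetilde O(N\sqrt j/w)$ queries. By repetition, we make the $r$-th test of the algorithm fail with probability at most $1/(10r^2)$.

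\emph{Locating the gap.} Apply the test to $\mathcal E=[x,1]$. A positive answer implies $\lambda_j\ge x-w$, and a negative answer implies $\lambda_j<x$. Binary search on a grid of step $w$ therefore returns $x_j$ with $|x_j-\lambda_j|\le w$.

Do this for $j=k,k+1$ and $w=\frac12,\frac14,\dots$, until $x_k-x_{k+1}\ge8w$. The condition implies $\Delta_k\ge6w$, and it holds once $\Delta_k\ge10w$. So the final $w$ lies in $[\Delta_k/20,\Delta_k/6]$. The point $\mu=(x_k+x_{k+1})/2$ is in the $k$-th gap, at distance at least $3w$ from the spectrum. This phase costs $\widetilde O(N\sqrt k/\Delta_k)$ queries.

\emph{Refinement.} Now $\lambda_{k+1}$ is the largest eigenvalue below $\mu$. Binary search with $\mathcal E=[x,\mu]$, $j=1$ and resolution $\epsilon w$ finds it to within $\epsilon w\le\epsilon\Delta_k/6$. Find $\lambda_k$ in the same way, and output the difference and the mean. This phase costs $\widetilde O(N/(\epsilon\Delta_k))$ queries.
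\end{proof}

\section{A Hermitian lower bound in the Black-Box model}\label{sec:entry}

Here the oracle returns entries: $\ket i\ket j\ket a\mapsto\ket i\ket j\ket{a\oplus H_{ij}}$. The proof is a short reduction through singularity testing, in the spirit of \cite{DT}.

\begin{theorem}\label{thm:entry}
For even $N$, deciding with bounded error whether a symmetric matrix in $\{0,1\}^{N\times N}$ has $\Delta_{N/2}>0$ requires $\Omega(N^2)$ quantum entry queries.
\end{theorem}

\begin{proof}
Let $X\in\{0,1\}^{m\times m}$ be unknown. Deciding whether $X$ has exactly $a=\lfloor m^2/2\rfloor$ ones requires $\Omega(m^2)$ queries, by Proposition~\ref{prop:NW} and the polynomial method \cite{BBCMW}. Fix any $Y\in\{0,1\}^{m\times m}$ with $a$ ones.

Build an acyclic directed graph on vertices $u,u',v$ and $s_i,t_i,s'_i,t'_i$ for $i\in[m]$. Its edges are:
\begin{itemize}
\item $u\to u'$, and $u\to s_i$, $u'\to s'_i$, $t_i\to v$, $t'_i\to v$ for all $i$;
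\item $s_i\to t_j$ when $X_{ij}=1$, and $s'_i\to t'_j$ when $Y_{ij}=1$.
\end{itemize}
The paths from $u$ to $v$ consist of $|X|$ paths of length three and $a$ paths of length four. The adjacency matrix $C$ is nilpotent, so $\det(I+C)=1$ and $((I+C)^{-1})_{uv}=a-|X|$. Put
\[
B=\begin{pmatrix}I+C&e_v\\ e_u^\top&0\end{pmatrix},\qquad H=\begin{pmatrix}0&B\\ B^\top&0\end{pmatrix}.
\]
Then $\det B=|X|-a$. The matrix $H$ is symmetric and binary, and its middle gap is $2\sigma_{\min}(B)$. This gap vanishes exactly when $|X|=a$.

Each entry of $H$ is either a constant or one bit of $X$. The size of $H$ is $8m+8$, and other even sizes are reached by padding $B$ with an identity block.
\end{proof}

\section{Conclusion}\label{sec:concl}

With black-box row-state access and gap parameter $\Delta\le c/\log^4N$, the $k$-th spectral gap costs $\widetilde\Theta(N(\sqrt k+1/\epsilon)/\Delta)$ queries for $k\le N/2$. Block-encoding, filtering and counting is therefore an optimal strategy in the worst case, up to logarithms. The lifting theorem behind this result is not specific to gaps. It applies to any property of the hidden unitary that is stable under small perturbations, and it transfers approximate-degree bounds up to order $n$.

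A faster worst-case algorithm must use something beyond black-box row states. Possible resources are many direct reads of the entries, the internal structure of the preparation circuit, or preprocessing that combines different rows. The main question left open is whether $\min\{N^2,N\sqrt k/\Delta\}$ is the correct bound for entry queries. Lemma~\ref{lem:copies} has no direct analogue there, since a state that answers every entry query with small error must essentially contain the whole row.

\appendix
\section{Preliminaries on concentration, polynomials and block-encodings}\label{app}

The facts about $\SU(n)$ that we use are standard \cite{FH}: Schur orthogonality, Weyl's dimension formula, and the realization of a highest weight vector in a tensor product of exterior powers. We also use the following three results.

\begin{proposition}[{\cite[Theorem 5.17]{Meckes}}]\label{prop:conc}
Let $F:\SU(n)\to\mathbb R$ be $L$-Lipschitz for the Frobenius norm, and let $U$ be Haar-random. Then, for all $x>0$,
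\[
\Pr[F(U)\ge\E F+x]\le\exp\big(-(n-2)x^2/(24L^2)\big).
\]
\end{proposition}

\begin{proposition}[\cite{NW}]\label{prop:NW}
Fix $\delta<1/2$, and let $1\le w\le m/2$. Let $q$ be a real polynomial with values in $[-\delta,1+\delta]$ on $\{0,1\}^m$. Suppose that $q(z)\le\delta$ when $|z|=w-1$, and $q(z)\ge1-\delta$ when $|z|=w$. Then $\deg q=\Omega(\sqrt{wm})$.
\end{proposition}

\begin{proposition}[\cite{CGJ,GSLW,BHMT}]\label{prop:filter}
Let $H$ be Hermitian with $\|H\|\le1/2$, given by row-state access.
\begin{enumerate}
\item A constant number of queries gives a block-encoding of $H$ with normalization $\|H\|_F\le\sqrt N$. Depending on conventions, it encodes $H^\top$, which has the same spectrum.
\item For an interval $\mathcal E\subseteq[-1,1]$ and $w\in(0,1)$, one can block-encode $f(H)$ with normalization one, using $O(\sqrt N\,w^{-1}\log N)$ queries. Here $f$ is real and $|f|\le1$ on $[-1,1]$. It satisfies $f^2\ge1-\frac1{16N}$ on $\mathcal E$, and $f^2\le\frac1{16N}$ at points of $[-1,1]$ at distance more than $w$ from $\mathcal E$.
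\item If a circuit succeeds with probability $p$, then $m$ uses of it and its inverse estimate $p$ to within $O(\sqrt p/m+1/m^2)$, with probability at least $8/\pi^2$.
\end{enumerate}
\end{proposition}

\end{document}
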